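\documentclass[twocolumn]{autart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Xf}{X_\mathrm{f}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\step}[2]{\xrightarrow{#1,\,#2}}
\renewcommand{\qed}{\hfill$\square$}

\begin{document}

\begin{frontmatter}
\title{A sharp skeleton theorem for scenario tubes of LPV systems with preview or a scheduled input matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scenario tubes for linear parameter-varying (LPV) systems branch on the vertices of the scheduling polytope. This is exact if the input matrix is constant and the controller sees no future scheduling values. This paper determines what replaces the vertices otherwise. Consider affine scheduling dependence, polytopic constraints, $m$ inputs, and $p$ steps of exact preview. The maximal finite-horizon domain of attraction is shown to be determined by the faces of dimension at most $(m+1)^{p+1}-1$, or $(m+1)^p-1$ if the input matrix is constant. For every $m$ and $p$, there are systems for which these dimensions cannot be lowered. In particular, edges suffice for one input and no preview. In that case, tube synthesis with affinely parameterized polytopic cross sections, polyhedral costs, and unrestricted scheduled controllers is exactly a second-order cone program. With nested cross-section families and a contractive terminal set, the resulting predictive controller is recursively feasible and exponentially stabilizing. For several inputs and no preview, an exact semidefinite program exists if the input matrix depends on one scheduling variable. In general none exists for two such variables, nor for the maximal domain of attraction of a single-input system.
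\end{abstract}
\end{frontmatter}


\section{Introduction}
\label{sec:intro}

The subject of this paper is constrained control of linear parameter-varying (LPV) systems $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$, with $A(\cdot)$ and $B(\cdot)$ affine and with a measured scheduling variable $\theta$ that ranges over a polytope. A robust model predictive controller (MPC) must account for a continuum of future scheduling trajectories. Scenario methods replace this continuum by the trajectories that visit only vertices \cite{Scokaert1998}. The heterogeneously parameterized tubes of Hanema, Lazar and T\'oth \cite{Hanema2020} rely on this reduction, both in their scenario part and in their vertex controllers.

The reduction works as long as no input that depends on a scheduling value is multiplied by that same value. Two features of \cite{Hanema2020} prevent such products. First, the predicted controllers may not use the scheduling variables that enter $B(\cdot)$ \cite[Section~5.2]{Hanema2020}. Second, each predicted controller uses only the scheduling value of its own time step. The scheme is \emph{anticipative}, in that it exploits any preview of $\theta$ available now, but its plan does not count on the preview that will arrive later. Both features can reduce the domain of attraction (DOA). This raises the question studied here: \emph{if the predicted controllers may use all the information they will actually have, on which scheduling values must a scenario tube branch?}

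Existing treatments of a scheduled input matrix avoid the product or relax it. It can be avoided by a pre-filter \cite{Blanchini2007} or by an unscheduled gain, as is still done in recent tube MPC \cite{Wang2026}. It can be relaxed by taking controllers polynomial in $\theta$ and applying P\'olya's theorem \cite{Besselmann2012}, which leads to hierarchies that are exact asymptotically \cite{Sala2007,Arino2017}. Preview has been studied for finitely many modes \cite{Essick2014} and for additive disturbances \cite{Liu2021}, where the question above does not arise. In robust optimization, vertices are known to suffice for fixed recourse, but not in general \cite{BenTal2004}. Tests on low-dimensional faces are classical in robust stability analysis \cite{Bartlett1988,Cobb1989}, where they concern the eigenvalues of time-invariant systems without inputs.

The first and main contribution of this paper is a sharp answer to the question. For $m$ inputs and $p$ steps of preview, it suffices to branch on the faces of dimension at most
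\begin{equation}\label{eq:d}
 d=(m+1)^{\nu}-1,\qquad
 \nu=\begin{cases}p & \text{if $B$ is constant},\\ p+1&\text{otherwise}.\end{cases}
\end{equation}
This number does not depend on the horizon, the state dimension, or the number of scheduling variables. For every $m$ and $p$ with $d\geq1$, there are systems for which the faces of dimension $d-1$ overestimate the DOA by an arbitrary factor in some direction. The growth in $p$ is exponential, although only $m\nu$ input components are both chosen after a given scheduling value and multiplied by it.

The second contribution concerns $p=0$. If there is one input, or if $B(\cdot)$ depends on one scheduling variable, then edges suffice. For affinely parameterized polytopic cross sections and polyhedral costs, this gives an exact conic program for tube synthesis over \emph{all} scheduled controllers. The third contribution is a pair of counterexamples that mark the limits of exact semidefinite formulations.

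Several ingredients are known. The slicing argument in Lemma~\ref{lem:slice} is the polytopic case of Dubins' theorem \cite{Dubins1962}. Helly's theorem is used to count essential scenarios, as in \cite{Calafiore2005}. Elimination of adjustable variables was developed for fixed recourse in \cite{Zhen2018}. The non-representability results are deduced from \cite{Scheiderer2018,Bodirsky2022}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:fund} develops two tools, which are combined in Section~\ref{sec:main} to prove the main result. Tube MPC is treated in Section~\ref{sec:mpc} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:concl} lists open points.


\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and basic definitions}

Write $[a..b]=\{i\in\mathbb{Z}\mid a\leq i\leq b\}$, and let $[v]_i$ be the $i$-th entry of a vector $v$. A PC-set is a compact convex set with the origin in its interior. The rank of an affine map is the rank of its linear part. For a polynomial $f$, the sum of the absolute values of its coefficients is $\|f\|_1$.

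\begin{defn}
The \emph{$d$-skeleton} $\sk_d\Theta$ of a polytope $\Theta$ is the union of its faces of dimension at most $d$. If $\dim\Theta\leq d$, then $\sk_d\Theta=\Theta$.
\end{defn}

Helly's theorem is used in the following form. If a possibly infinite family of compact convex subsets of $\R^D$ has empty intersection, then so does a subfamily with at most $D+1$ members.

\subsection{Problem setting}

The system is
\begin{equation}\label{eq:sys}
 x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k),
\end{equation}
with $x(k)\in\X\subset\R^{n}$, $u(k)\in\U\subset\R^m$, $\theta(k)\in\Theta\subset\R^{n_\theta}$, and
\[
 A(\theta)=A_0+\sum_{i=1}^{n_\theta}[\theta]_iA_i,\quad
 B(\theta)=B_0+\sum_{i=1}^{n_\theta}[\theta]_iB_i .
\]

\begin{assum}\label{ass:standing}
The sets $\X$ and $\U$ and the terminal set $\Xf\subseteq\X$ are polytopic PC-sets, and $\Theta$ is a polytope.
\end{assum}

This assumption holds throughout. The set $\Xf$ is called $\lambda$-contractive, with $\lambda\in[0,1)$, if for all $(x,\theta)\in\Xf\times\Theta$ some $u\in\U$ gives $A(\theta)x+B(\theta)u\in\lambda\Xf$.

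\subsection{Scheduling tubes and preview}

Following \cite{Hanema2020}, a \emph{scheduling tube} is a sequence $\bT=\{\Theta_i\}_{i=0}^{N-1}$ of non-empty polytopes in $\Theta$. The predicted values $\theta_i\in\Theta_i$ vary independently of each other. The relation $\bT^+\sqsubseteq\bT$ means that $\Theta_i^+\subseteq\Theta_{i+1}$ for $i\in[0..N-2]$. Put $\sk_d\bT=\{\sk_d\Theta_i\}_{i=0}^{N-1}$.

A controller has \emph{preview $p$} if it knows $\theta(k),\dots,\theta(k+p)$ at every time $k$. The next definition gives the largest $N$-step DOA that such a controller can achieve. It applies also to non-convex sets $\Theta_i$, and hence to $\sk_d\bT$.

\begin{defn}\label{def:doa}
A \emph{$p$-preview policy} specifies each $u_i\in\U$, $i\in[0..N-1]$, as an arbitrary function of $\theta_0,\dots,\theta_{\min\{i+p,N-1\}}$. The \emph{maximal DOA} $\mathcal{C}_N^p(\bT)$ is the set of states $x_0$ for which some $p$-preview policy ensures
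\begin{equation}\label{eq:win}
 x_0,\dots,x_{N-1}\in\X,\qquad x_N\in\Xf
\end{equation}
for all choices $\theta_i\in\Theta_i$, where $x_{i+1}=A(\theta_i)x_i+B(\theta_i)u_i$.
\end{defn}

The inclusion $\mathcal{C}_N^p(\bT)\subseteq\mathcal{C}_N^p(\sk_d\bT)$ always holds. The problem is to find the least $d$ that guarantees equality.


\section{Skeleton tests: fundamentals}
\label{sec:fund}

Section~\ref{sec:one} treats a single decision. Section~\ref{sec:trees} shows how several consecutive decisions can be merged into one decision of bounded dimension.

\subsection{A single decision}
\label{sec:one}

\begin{lem}\label{lem:slice}
Let $\Theta'$ be a polytope, let $a(\theta)\in\R^L$ and $G(\theta)\in\R^{L\times D}$ be affine in $\theta$, and let $W\subset\R^L$ be compact and convex. Suppose that $\theta\mapsto G(\theta)^\top y$ has rank at most $d$ for every $y\in\R^L$. If the inclusion
\begin{equation}\label{eq:incl}
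 a(\theta)+G(\theta)v\in W
\end{equation}
has no solution $v\in\R^D$ for some $\theta\in\Theta'$, then it has none for some $\theta\in\sk_d\Theta'$.
\end{lem}
\begin{pf}
The case $W=\emptyset$ is trivial. Otherwise, let \eqref{eq:incl} be unsolvable at $\theta^\star$. The affine subspace $a(\theta^\star)+G(\theta^\star)\R^D$ can be strictly separated from $W$. A linear function that is bounded below on an affine subspace is constant on it. Hence there is a $y$ such that
\begin{equation}\label{eq:cert}
 G(\theta)^\top y=0,\qquad y^\top a(\theta)>\max_{w\in W}y^\top w
\end{equation}
holds at $\theta=\theta^\star$. Maximize $y^\top a(\theta)$ over the polytope $S=\{\theta\in\Theta'\mid G(\theta)^\top y=0\}$, and let $\theta'$ be a maximizing vertex. Then \eqref{eq:cert} holds at $\theta'$, so \eqref{eq:incl} is unsolvable there.

Let $F$ be the face of $\Theta'$ whose relative interior contains $\theta'$. If $\dim F>d$, then $G(\cdot)^\top y$ is constant along some non-zero direction $e$ parallel to $F$. This gives $\theta'\pm te\in S$ for small $t>0$, which is impossible for a vertex. Thus $\dim F\leq d$.
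\qed
\end{pf}

The rank condition holds in particular if at most $d$ columns of $G(\theta)$ depend on $\theta$. Without preview, the following finer quantity is useful.

\begin{defn}
The \emph{scheduling rank} of $B(\cdot)$ is
\[
 r=\max_{y\in\R^n}\operatorname{rank}\begin{bmatrix}B_1^\top y&\cdots&B_{n_\theta}^\top y\end{bmatrix}.
\]
\end{defn}

The rank $r$ is at most the number of non-constant columns of $B(\cdot)$. It is also at most the number of scheduling variables that enter $B(\cdot)$.

\subsection{Blocking trees}
\label{sec:trees}

Fix $x_0$, $p$, and a scheduling tube $\bT$. Definition~\ref{def:doa} describes a game. To make all its rounds alike, introduce inputs $u_{-p},\dots,u_{-1}\in\U$ and one-point sets $\Theta_N,\dots,\Theta_{N+p-1}$, none of which affect the trajectory. In round $j\in[0..N+p-1]$, the environment selects $\theta_j\in\Theta_j$, and then the controller selects $u_{j-p}\in\U$.

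A \emph{position of length $j$} lists the moves of rounds $0,\dots,j-1$. A position of length $N+p$ is \emph{winning} if \eqref{eq:win} holds. A position $h$ of length $j<N+p$ is winning if for every $\theta\in\Theta_j$ there is a $u\in\U$ such that $(h,\theta,u)$ is winning. Thus $x_0\in\mathcal{C}_N^p(\bT)$ if and only if the empty position is winning. A value $\theta\in\Theta_j$ is \emph{fatal} at $h$ if $(h,\theta,u)$ is winning for no $u\in\U$.

For fixed scheduling values in a position, the input sequences that make it winning form a compact convex set. Indeed, at length $N+p$ this set is a polytope, and each backward step consists of projections followed by an intersection.

Now fix a position $h$ of length $j\leq N-1$.

\begin{defn}
A \emph{tree of height $l\in[0..p]$} is the set $T$ of all prefixes of a non-empty finite set of words in $\Theta_{j+1}\times\dots\times\Theta_{j+l}$. These words are its \emph{leaves}, and $T^\circ$ is the set of its other nodes. The tree of height $0$ consists of the empty word.

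An \emph{assignment} $v\in\U^T$ prescribes the input $v_\sigma$ for round $j+|\sigma|$ after the word $\sigma\in T$ has been observed. Together with $h$ and a value $\theta_j=\theta$, it determines a position of length $j+l+1$ for every leaf. The tree \emph{blocks} $\theta$ if no assignment makes all of these positions winning.
\end{defn}

\begin{lem}\label{lem:tree}
The following statements hold.
\begin{enumerate}[(i)]
\item If some tree blocks $\theta$, then $\theta$ is fatal at $h$.
\item If $\theta$ is fatal at $h$, then it is blocked by a tree $T$ of height $p$ with
\[
 m|T|\leq(m+1)^{p+1}-1,\quad m|T^\circ|\leq(m+1)^p-1 .
\]
\end{enumerate}
\end{lem}
\begin{pf}
\emph{Proof of (i).}
If $(h,\theta,u)$ is winning, assign $u$ to the root and a winning reply to each subsequent node. All leaf positions are then winning, so no tree blocks $\theta$.

\noindent\emph{Proof of (ii).}
We construct trees $T_l$ of height $l$ that block $\theta$ and satisfy $m|T_l|+1\leq(m+1)^{l+1}$. The tree of height $0$ serves as $T_0$.

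Let $T_l$ be given with $l<p$. For a leaf $\tau$ and a value $\eta\in\Theta_{j+l+1}$, let $E_{\tau,\eta}\subseteq\U^{T_l}$ be the set of assignments for which the position of $\tau$ has a winning reply to $\eta$. These sets are compact and convex. Their common intersection is the set of assignments that make every leaf position winning, so it is empty. By Helly's theorem in $\R^{m|T_l|}$, at most $m|T_l|+1$ of them already have empty intersection.

Let $T_{l+1}$ consist of the prefixes of the corresponding words $(\tau,\eta)$. Suppose that an assignment on $T_{l+1}$ made all its leaf positions winning. Keeping its values on $T_l\cap T_{l+1}$ and using zero on the rest of $T_l$ would give a point in all the selected sets. Hence $T_{l+1}$ blocks $\theta$. Moreover, $T_{l+1}^\circ\subseteq T_l$, so
\begin{align*}
 m|T_{l+1}|+1&\leq m|T_l|+m\bigl(m|T_l|+1\bigr)+1\\
 &=(m+1)\bigl(m|T_l|+1\bigr).
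\end{align*}
Take $T=T_p$. The bound on $T^\circ$ follows from $T_p^\circ\subseteq T_{p-1}$ if $p\geq1$, and from $T_0^\circ=\emptyset$ otherwise.
\qed
\end{pf}


\section{Skeleton tests: main result}
\label{sec:main}

\subsection{Sufficiency}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:standing} hold, let $N\geq1$ and $p\geq0$, and let $d$ be given by \eqref{eq:d}. Then every scheduling tube $\bT$ satisfies
\[
 \mathcal{C}_N^p(\bT)=\mathcal{C}_N^p(\sk_d\bT).
\]
If $p=0$, the same holds with $d$ replaced by the scheduling rank $r$.
\end{thm}
\begin{pf}
We first prove the following claim: if some value is fatal at a position $h$ of length $j$, then some value in $\sk_d\Theta_j$ is fatal at $h$. For $j\geq N$, the set $\Theta_j$ is a point and there is nothing to prove. Let $j\leq N-1$, let $\theta^\star$ be fatal, and take the tree $T$ from Lemma~\ref{lem:tree}.(ii).

Keep $T$ fixed and let $\theta_j=\theta$ vary. Along a leaf $\tau$, the position $h$ and an assignment $v$ determine all inputs up to $u_j$. The resulting states $x_0^\tau(v),\dots,x_j^\tau(v)$ are affine in $v$. They involve only the entries $v_\sigma$ with $\sigma\in T^\circ$, and they do not involve $\theta$. The next state is
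\[
 x_{j+1}^\tau(v,\theta)=A(\theta)x_j^\tau(v)+B(\theta)v_\tau .
\]
The rest of the game depends on the past only through this state and through $\tau=(\theta_{j+1},\dots,\theta_{j+p})$.

Let $W_\tau$ be the set of states $x_{j+1}$ from which, given $\tau$, the controller can enforce the constraints \eqref{eq:win} on $x_{j+1},\dots,x_N$. It is obtained from polytopes by projections and intersections, so it is compact and convex. It does not depend on $\theta$. Let $V$ be the polytope of all $v\in\U^T$ such that $x_i^\tau(v)\in\X$ for all $i\leq j$ and all leaves $\tau$. Then $T$ blocks $\theta$ if and only if
\begin{equation}\label{eq:merged}
 \Bigl(v,\ \bigl(x_{j+1}^\tau(v,\theta)\bigr)_\tau\Bigr)\in V\times\prod_\tau W_\tau
\end{equation}
has no solution $v\in\R^{m|T|}$.

Inclusion \eqref{eq:merged} has the form \eqref{eq:incl}, with $m|T|$ columns in $G(\theta)$. If $B$ is constant, only the $m|T^\circ|$ columns belonging to $T^\circ$ can depend on $\theta$. In both cases, Lemma~\ref{lem:tree}.(ii) shows that at most $d$ columns depend on $\theta$. If $p=0$, then $G(\theta)^\top=[\,I\ \ B(\theta)^\top]$, so the rank condition also holds with $r$. By Lemma~\ref{lem:slice}, $T$ blocks some $\theta'\in\sk_d\Theta_j$. This value is fatal by Lemma~\ref{lem:tree}.(i), which proves the claim.

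Now consider the game played on $\sk_d\bT$. We show by backward induction that each of its winning positions is winning in the original game. At length $N+p$ the two notions agree. Let $h$ be a shorter position, of length $j$, that is winning in the skeleton game. By the induction hypothesis, no value in $\sk_d\Theta_j$ is fatal at $h$ in the original game. By the claim, no value in $\Theta_j$ is fatal, so $h$ is winning. Applying this to the empty position gives $\mathcal{C}_N^p(\sk_d\bT)\subseteq\mathcal{C}_N^p(\bT)$.
\qed
\end{pf}

For constant $B$ and $p=0$, this is the classical vertex result. For one input and constant $B$, previews $p=1,2,3,4$ give $d=1,3,7,15$.

\subsection{Sharpness}

The count in Lemma~\ref{lem:tree} is attained. In the construction below, the controller plays the gambler's doubling strategy, which loses on only one of $(m+1)^\nu$ outcome sequences. On the boundary of the scheduling simplex, at least one outcome sequence carries no penalty.

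\begin{thm}\label{thm:sharp}
Let $m\geq1$, $p\geq0$, and $\nu\in\{p,p+1\}$ with $\nu\geq1$. Let $d=(m+1)^\nu-1$ and $\delta\in(0,1]$. There is a system satisfying Assumption~\ref{ass:standing}, with $m$ inputs, a $d$-dimensional simplex $\Theta$, a $\frac12$-contractive $\Xf$, and constant $B$ if $\nu=p$, and there is a state $\bar x$, such that
\[
 \bar x\in\mathcal{C}_N^p(\sk_{d-1}\bT),\qquad \delta\bar x\notin\mathcal{C}_N^p(\bT)
\]
for $\bT=\{\Theta,\dots,\Theta\}$ and all $N\geq p+2\nu$.
\end{thm}
\begin{pf}
\emph{The system.}
Let $\mathcal{W}=[0..m]^\nu$, a set of $d+1$ words, and let $\Theta$ be the probability simplex in $\R^{\mathcal{W}}$. For $b\in[0..m]$, put $\pi_b(\theta)=\sum_{w:\,w_1=b}[\theta]_w$. For $u\in\R^m$, define the additional entry $[u]_0=-\sum_{b=1}^m[u]_b$. Put
\[
 \varepsilon=\frac{1}{2(d+1)},\qquad K=p+2\nu-1 .
\]
The state consists of a clock $s_0,\dots,s_K\in\R$, an input memory $q_1,\dots,q_p\in\R^m$, and vectors $z_0,\dots,z_{\nu-1}\in\R^{\mathcal{W}}$. With $q_0$ standing for the current input, the dynamics are
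\begin{align*}
 s_0^+&=0,\qquad s_i^+=s_{i-1},\qquad q_i^+=q_{i-1}\quad(i\geq1),\\
 [z_0^+]_w&=[\theta]_w\Bigl(\sum_{l=1}^{\nu}[q_{p+1-l}]_{w_l}-\varepsilon s_p\Bigr),\\
 [z_l^+]_w&=[z_{l-1}]_w+\bigl(1-\pi_{w_l}(\theta)\bigr)s_{p+l}\quad(l\geq1).
\end{align*}
This is of the form \eqref{eq:sys}. If $\nu=p$, the input enters only $q_1^+$, so $B$ is constant.

Let $\U=[-1,1]^m$. Choose $0<\mu<\varepsilon\delta/(d+1)$, and define $\X$ by $\|x\|_\infty\leq\nu$ and
\begin{equation}\label{eq:key}
 [z_{\nu-1}]_w+\sum_{i\neq p+\nu}s_i\geq-\mu,\qquad w\in\mathcal{W}.
\end{equation}
For $u=0$, each block of the state is driven only by blocks listed before it. A box whose side lengths grow fast enough in this order is therefore $\frac12$-contractive. Let $\Xf$ be such a box, scaled to lie in $\X$.

Let $\bar x$ have $s_0=1$ and all other entries zero. Starting from $\alpha\bar x$, the clock entry $s_i$ equals $\alpha$ at time $i$ and zero at all other times. At time $p+\nu$, the left-hand side of \eqref{eq:key} is therefore
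\begin{multline}\label{eq:F}
 F_w=[\theta_p]_w\Bigl(\sum_{l=1}^\nu[u_{l-1}]_{w_l}-\varepsilon\alpha\Bigr)\\
 +\alpha\sum_{l=1}^{\nu-1}\bigl(1-\pi_{w_l}(\theta_{p+l})\bigr).
\end{multline}
The input $u_{l-1}$ may depend on $\theta_0,\dots,\theta_{p+l-1}$, but not on $\theta_{p+l}$.

\noindent\emph{Infeasibility on $\Theta$.}
Let $\alpha=\delta$ and fix any policy. Let $\theta_0,\dots,\theta_p$ be the barycenter of $\Theta$. For $l=1,\dots,\nu$ in turn, choose a letter $w_l$ with $[u_{l-1}]_{w_l}\leq0$. Such a letter exists because the $m+1$ entries sum to zero. If $l<\nu$, let $\theta_{p+l}$ be a vertex with $\pi_{w_l}(\theta_{p+l})=1$. For the resulting word, $F_w\leq-\varepsilon\delta/(d+1)<-\mu$, so \eqref{eq:key} is violated.

\noindent\emph{Feasibility on $\sk_{d-1}\Theta$.}
Let $\alpha=1$. Since $\theta_p$ lies in a proper face, there is a word $w^\star$ with $[\theta_p]_{w^\star}=0$. This word is known at time $0$. For $l\in[1..\nu-1]$, let $b_l$ maximize $\pi_b(\theta_{p+l})$ over $b$. For $l\in[1..\nu]$, if $b_i=w_i^\star$ for all $i<l$, choose
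\[
 [u_{l-1}]_b=\begin{cases}\varepsilon(m+1)^{l-1},&b\neq w_l^\star,\\ -m\varepsilon(m+1)^{l-1},&b=w_l^\star.\end{cases}
\]
These entries sum to zero, as required. Set all other inputs to zero. This is a $p$-preview policy, and
\[
 \sum_k\max_b\bigl|[u_k]_b\bigr|\leq m\varepsilon\sum_{l=1}^{\nu}(m+1)^{l-1}=\varepsilon d .
\]
Hence the inputs lie in $\U$, and $\|z_0\|_\infty\leq\varepsilon(d+1)=\frac12$ at all times. The entries of $z_l$ then lie in $[-\frac12,\,l+\frac12]$, so $\|x\|_\infty\leq\nu$. At times $k\leq K$ other than $p+\nu$, the clock contributes $1$ to \eqref{eq:key}, which therefore holds. From time $K+1$ on, the state is zero.

It remains to show that $F_w\geq0$ for every $w$. If $w_l\neq b_l$ for some $l<\nu$, then $\pi_{w_l}(\theta_{p+l})\leq\frac12$. The second term of \eqref{eq:F} is then at least $\frac12$, while the first is at least $-\frac12$. If $w=w^\star$, the first term vanishes. In the remaining case, let $l$ be the first index with $w_l\neq w_l^\star$. The non-zero inputs are exactly $u_0,\dots,u_{l-1}$, and
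\[
 \sum_{i=1}^\nu[u_{i-1}]_{w_i}=\varepsilon(m+1)^{l-1}-m\varepsilon\sum_{i=1}^{l-1}(m+1)^{i-1}=\varepsilon .
\]
The first term of \eqref{eq:F} vanishes again, and the second is non-negative.
\qed
\end{pf}

\begin{rem}
The exponential growth is caused by the sliding preview window. If the whole scheduling sequence is known at time $0$, Lemma~\ref{lem:slice} applies to each $\theta_j$ in turn with $v=(u_0,\dots,u_{N-1})$. Faces of dimension $mN$ then suffice.
\end{rem}


\section{Skeleton tests: tractable tube MPC}
\label{sec:mpc}

For $d\geq1$, the skeleton is in general still infinite. This section shows that a test on edges nevertheless has an exact finite form when the cross sections are polytopes. Except in Remark~\ref{rem:preview}, $p=0$.

\subsection{Tube synthesis with unrestricted controllers}

Let $\|\cdot\|$ be a polyhedral norm, and let $Q$ and $R$ have full column rank.

\begin{defn}\label{def:step}
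Write $X\step{\Theta'}{\rho}X'$ if for every $(x,\theta)\in X\times\Theta'$ there is a $u\in\U$ with
\[
 A(\theta)x+B(\theta)u\in X'\cap\X,\qquad\|Qx\|+\|Ru\|\leq\rho .
\]
\end{defn}

This combines the tube condition and the stage cost of \cite{Hanema2020}, with exponent one. No parameterization, continuity, or homogeneity is imposed on the controller.

\begin{assum}\label{ass:sections}
For $i\in[1..N]$, the cross section $X_i$ belongs to a family $\mathcal{F}_i$ of sets
\[
 \operatorname{conv}\{\bar x_i^1(\xi),\dots,\bar x_i^{n_i}(\xi)\}=\{x\mid H_ix\leq h_i(\xi)\},
\]
where $\xi$ ranges over a polytope and $\bar x_i^j(\cdot)$, $h_i(\cdot)$ are affine. The last family is $\mathcal{F}_N=\{\gamma\Xf\mid\gamma\in[0,1]\}$.
\end{assum}

Homothetic and configuration-constrained \cite{Villanueva2024} cross sections with bounded parameters are of this form, and the families may differ along the horizon. For $x\in\X$ and a weight $\kappa>0$, the synthesis problem is
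\begin{equation}\label{eq:synth}
\begin{aligned}
 V(x,\bT)=\min\ &\sum_{i=0}^{N-1}\rho_i+\kappa\gamma\\
 \text{s.t. }\ &X_0=\{x\},\quad X_N=\gamma\Xf,\\
 &X_i\in\mathcal{F}_i,\quad i\in[1..N],\\
 &X_i\step{\Theta_i}{\rho_i}X_{i+1},\quad i\in[0..N-1].
\end{aligned}
\end{equation}
For the given families, no choice of controllers $K_i(x,\theta)$ can give a larger feasible set or a lower cost.

\subsection{An exact conic formulation}

\begin{thm}\label{thm:conic}
Let Assumptions~\ref{ass:standing} and \ref{ass:sections} hold, and let $r\leq1$. For every scheduling tube, the constraints of \eqref{eq:synth} are equivalent to finitely many conic constraints in $x$, the decision variables, and auxiliary variables. Besides linear inequalities, these are:
\begin{enumerate}[(i)]
\item three-dimensional second-order cone constraints, if $m=1$;
\item linear matrix inequalities of size at most $\lfloor(m+3)/2\rfloor$, for any $m$.
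\end{enumerate}
In case (i), at most $L^2$ cones are needed for each vertex of $X_i$ and each edge of $\Theta_i$. Here $L$ is the total number of inequalities describing $X_{i+1}$, $\X$, $\U$, and the bound on $\|Ru\|$.
\end{thm}
\begin{pf}
For fixed $\theta$, the conditions of Definition~\ref{def:step} are convex in $(x,u)$. It therefore suffices to impose them at each vertex $\bar x$ of $X_i$. Introduce a variable $\zeta\geq\|Q\bar x\|$ and require $\|Ru\|\leq\rho_i-\zeta$. Collect $x$ and all variables other than $u$ in a vector $\omega$.

For fixed $\omega$, the condition at $\theta$ asks for a $u$ such that $(u,A(\theta)\bar x+B(\theta)u)$ lies in a polytope that does not depend on $\theta$. Since $r\leq1$, Lemma~\ref{lem:slice} reduces $\Theta_i$ to its edges. If $\Theta_i$ is a point, add $u$ as a variable. Otherwise, parameterize an edge affinely by $t\in[0,1]$. The condition on that edge reads
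\begin{equation}\label{eq:edge}
 \forall t\in[0,1]\ \ \exists u\in\R^m:\quad M(t)u\leq g(t,\omega).
\end{equation}
The matrix $M(t)\in\R^{L\times m}$ is affine in $t$ and independent of $\omega$, and $g$ is affine in each argument separately. The rows include those of the compact set $\U$, so the set of $t$ at which a solution exists is closed. Finitely many values of $t$ may thus be ignored.

\noindent\emph{Proof of (i).}
Write the rows as $\beta_l(t)u\leq g_l(t,\omega)$, and ignore the zeros of those $\beta_l$ that do not vanish identically. A row with $\beta_l\equiv0$ gives two linear inequalities, at $t=0$ and $t=1$. The other rows are solvable if and only if no lower bound on $u$ exceeds an upper bound, that is,
\begin{equation}\label{eq:pair}
 \beta_l(t)g_k(t,\omega)-\beta_k(t)g_l(t,\omega)\geq0
\end{equation}
whenever $\beta_l(t)>0>\beta_k(t)$.

For each ordered pair $(l,k)$, this sign condition defines a possibly empty interval. If it is non-empty, let $[t_0,t_1]$ be its closure, so that $t_0<t_1$. The left-hand side of \eqref{eq:pair} equals
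\[
 c_0(t_1-t)^2+2c_1(t_1-t)(t-t_0)+c_2(t-t_0)^2
\]
with $c_0,c_1,c_2$ affine in $\omega$. It is non-negative on $[t_0,t_1]$ if and only if $c_0,c_2\geq0$ and $c_1\geq-\sqrt{c_0c_2}$. Equivalently, $c_0,c_2\geq0$ and $e^2\leq c_0c_2$ for some $e\leq c_1$. This is one rotated second-order cone constraint.

\noindent\emph{Proof of (ii).}
Remove from $(0,1)$ the zeros of all minors of $M(t)$ that do not vanish identically. Let $I$ be one of the finitely many remaining intervals. By Farkas' lemma, the system in \eqref{eq:edge} is solvable at $t$ if and only if $y^\top g(t,\omega)\geq0$ on every extreme ray of $\{y\geq0\mid M(t)^\top y=0\}$. The support of such a ray is a minimal linearly dependent set $J$ of rows, so $|J|\leq m+1$. The minimal dependent sets are the same for all $t\in I$.

For each such $J$, select $|J|-1$ columns on which the rows $J$ have rank $|J|-1$ throughout $I$. The signed maximal minors of this submatrix form a vector $y_J(t)$ that spans the dependencies among the rows $J$. For $|J|=1$, take $y_J=1$. The entries of $y_J$ are polynomials of degree at most $m$. By minimality, they do not vanish on $I$. Keep the sets $J$ for which all entries have the same sign, and take that sign to be positive. Solvability on $I$ is then equivalent to
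\[
 y_J(t)^\top g_J(t,\omega)\geq0\quad\text{on }\bar I=[t_0,t_1]
\]
for all retained $J$. These polynomials have degree at most $m+1$, and their coefficients are affine in $\omega$.

By the Markov--Luk\'acs theorem \cite{Powers2000}, a polynomial of degree at most $D$ is non-negative on $[t_0,t_1]$ if and only if it equals $\sigma_0+(t-t_0)(t_1-t)\sigma_1$ for even $D$, or $(t-t_0)\sigma_0+(t_1-t)\sigma_1$ for odd $D$. Here $\sigma_0,\sigma_1$ are sums of squares, and each term has degree at most $D$. For $D=m+1$, their Gram matrices have the stated size.
\qed
\end{pf}

The intervals in the proof depend only on the problem data. For $m=1$, their endpoints solve linear equations, so they are easily updated when the scheduling tube changes.

\begin{rem}\label{rem:preview}
Let $B$ be constant and $p=1$. The variable $z(k)=A(\theta(k))x(k)$ satisfies $z^+=A(\theta')z+A(\theta')Bu$, where $\theta'=\theta(k+1)$ is known at time $k$. The state constraint becomes $z+Bu\in\X$. For $m=1$, polytopic tube inclusions for $z$ thus reduce to \eqref{eq:edge} as well, and have the same second-order cone form.
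\end{rem}

\subsection{Closed-loop properties}

At time $k$, the controller receives a scheduling tube $\bT_k$ with first set $\{\theta(k)\}$. It solves \eqref{eq:synth} and applies any input that realizes the first transition. The proof below adapts the shifting argument and terminal cost of \cite{Hanema2020}.

\begin{prop}\label{prop:mpc}
Let Assumptions~\ref{ass:standing} and \ref{ass:sections} hold, with $\mathcal{F}_{i+1}\subseteq\mathcal{F}_i$ for $i\in[1..N-1]$. Suppose that $\Xf\step{\Theta}{\bar\rho}\lambda\Xf$ with $\lambda\in[0,1)$, and let $\kappa=\bar\rho/(1-\lambda)$. If \eqref{eq:synth} is feasible at $k=0$ and $\bT_{k+1}\sqsubseteq\bT_k$ for all $k$, then:
\begin{enumerate}[(i)]
\item problem \eqref{eq:synth} is feasible, and the state and input constraints hold, at all times;
\item $\|x(k)\|\leq C\vartheta^k\|x(0)\|$, where $C>0$ and $\vartheta\in[0,1)$ are independent of $x(0)$ and of the scheduling tubes.
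\end{enumerate}
\end{prop}
\begin{pf}
The cross-section parameters and $\U$ are compact, so the constraints are closed and all $\rho_i$ can be capped by a constant $\rho_{\max}$. Hence the minimum is attained whenever the problem is feasible. By scaling, $\gamma\Xf\step{\Theta}{\gamma\bar\rho}\lambda\gamma\Xf$ for all $\gamma\in[0,1]$.

\noindent\emph{Proof of (i).}
Take an optimal solution at time $k$. Then $x(k+1)\in X_1\cap\X$. Define $X_0^+=\{x(k+1)\}$, $X_i^+=X_{i+1}$ for $i\in[1..N-1]$, and $X_N^+=\lambda\gamma\Xf$, with cost bounds $\rho_1,\dots,\rho_{N-1},\gamma\bar\rho$. The relation of Definition~\ref{def:step} is preserved when $X$ or $\Theta'$ shrinks, and the families are nested. This candidate is therefore feasible at time $k+1$.

\noindent\emph{Proof of (ii).}
Write $V_k=V(x(k),\bT_k)$. The candidate gives
\[
 V_{k+1}-V_k\leq-\rho_0+\gamma\bar\rho-\kappa(1-\lambda)\gamma=-\rho_0 .
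\]
Also $V_k\geq\rho_0\geq\|Qx(k)\|\geq c_1\|x(k)\|$ for some $c_1>0$. If $x\in\gamma_0\Xf$ with $\gamma_0\leq1$, the sections $\lambda^i\gamma_0\Xf$ are feasible with cost $\kappa\gamma_0$. For feasible $x\notin\Xf$, we have $V\leq N\rho_{\max}+\kappa$, while $\|x\|$ is bounded away from zero. Thus $V\leq c_2\|x\|$ for some $c_2>c_1$. It follows that $V_{k+1}\leq(1-c_1/c_2)V_k$, which proves the statement with $C=c_2/c_1$.
\qed
\end{pf}

The edges of the sets in $\bT_{k+1}$ need not lie on the edges of those in $\bT_k$. The shifted tube passes the new test because Theorem~\ref{thm:conic} is an equivalence.

\subsection{Limits of exact formulations}

A \emph{spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality. If the state enters a semidefinite program affinely, its feasible states form such a set. The class is closed under intersections, linear images, conic hulls, and conic duality; see \cite{Scheiderer2018}. Two published results are used.
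\begin{enumerate}[(a)]
\item For every semialgebraic set $S$ of dimension at least two, there is a polynomial map $\varphi$ such that the closed convex hull of $\varphi(S)$ is not a spectrahedral shadow \cite{Scheiderer2018}.
\item The cone of quadratic forms that are non-negative on $\R^5_+$ is not a spectrahedral shadow \cite{Bodirsky2022}.
\end{enumerate}

\begin{prop}\label{prop:limits}
Let $\bT=\{\Theta,\dots,\Theta\}$. There are systems satisfying Assumption~\ref{ass:standing}, with a $\frac12$-contractive $\Xf$, such that:
\begin{enumerate}[(i)]
\item $n_\theta=2$, and the set of states for which \eqref{eq:synth} with $N=1$ is feasible is not a spectrahedral shadow;
\item $m=n_\theta=1$, and $\mathcal{C}_N^0(\bT)$ is not a spectrahedral shadow for any $N\geq6$.
\end{enumerate}
\end{prop}
\begin{pf}
\emph{Proof of (i).}
Let $\Theta=[0,1]^2$, take $\varphi$ from (a), and let $D$ be its degree. Let $\mathcal{P}$ be the cone of polynomials of degree at most $D$ that are non-negative on $\Theta$. It is not a shadow, because
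\[
 \operatorname{conv}\varphi(\Theta)=\{\Lambda(\varphi)\mid\Lambda\in\mathcal{P}^*,\ \Lambda(1)=1\}.
\]
Identify a polynomial $f$ with its coefficients $(f_{ab})_{a+b\leq D}$. On this space, define
\[
 (J(\theta)u)_{ab}=[\theta]_2u_{a,b+1}+\begin{cases}[\theta]_1u_{a+1,0},&b=0,\\0,&b>0,\end{cases}
\]
where entries outside the index range are zero. The matrix $J(\theta)$ is nilpotent, and each entry of $(I-J(\theta))^{-1}$ is zero or a monomial in $\theta$. By Horner's rule, $((I-J(\theta))^{-1}f)_{00}=f(\theta)$.

The inputs are the $u_{ab}$ with $(a,b)\neq(0,0)$, and $u_{00}=0$. The state is $(f,s,z)$, with
\[
 f^+=0,\quad s^+=0,\quad z^+=s\mathbf{1}+(I-J(\theta))u-f .
\]
Let $\X$ and $\U$ be unit balls of $\|\cdot\|_\infty$. Let $\Xf$ be given by $\|f\|_\infty\leq\frac14$, $|s|\leq\frac14$, and $\|z\|_\infty\leq1$. It is $\frac12$-contractive with $u=0$.

Consider states with $s=1$, $z=0$, and $\|f\|_1\leq1$. Reaching $\Xf$ requires $(I-J(\theta))u\leq f$. Multiplying by the non-negative inverse gives $0=u_{00}\leq f(\theta)$. Conversely, let $f\in\mathcal{P}$, and take the inputs from the entries of $(I-J(\theta))^{-1}f$. They lie in $\U$. All entries of $z^+$ equal $1$, except for $z_{00}^+=1-f(\theta)\in[0,1]$. This section of the feasible set is therefore $\{f\in\mathcal{P}\mid\|f\|_1\leq1\}$, whose conic hull is $\mathcal{P}$.

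\noindent\emph{Proof of (ii).}
Let $\Theta=[0,1]$ and $\U=[-1,1]$. The state consists of a polynomial $f(t_1,\dots,t_5)$ of degree at most two, a scalar $w$, and a clock $s_1,\dots,s_6$. Let $a_f$ be the coefficient of $t_1^2$ in $f$, and put
\begin{align*}
 f^+(t)&=\tfrac12\bigl(f(\theta,t_1,\dots,t_4)-\theta^2a_f+\theta u\bigr),\\
 w^+&=u-\theta a_f,\qquad s_i^+=s_{i+1}\ \ (i\leq5),\qquad s_6^+=0 .
\end{align*}
The terms in $\theta^2$ cancel, so this is of the form \eqref{eq:sys}. Note that
\begin{equation}\label{eq:subst}
 f^+(t)=\tfrac12\bigl(f(\theta,t_1,\dots,t_4)+\theta w^+\bigr).
\end{equation}
Define $\X$ by $\|f\|_1\leq1$, $|w|\leq1$, $\|s\|_\infty\leq1$, and
\[
 s_1+w\leq1,\qquad s_1-f(0)\leq1 .
\]
Define $\Xf$ by $\|f\|_1\leq\frac12$, $|w|\leq\frac12$, and $|s_i|\leq2^{-i}$. The feedback $u=\theta a_f$ gives $w^+=0$ and $\|f^+\|_1\leq\frac12\|f\|_1$, so $\Xf$ is $\frac12$-contractive.

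Start with $s=\mathbf{1}$, $w=0$, and a quadratic form $f$ with $\|f\|_1\leq1$. Denote the polynomial at time $k$ by $f_k$. Up to time $5$ we have $s_1=1$, which forces $w\leq0$ and $f_k(0)\geq0$. By \eqref{eq:subst},
\[
 0\leq f_5(0)\leq2^{-5}f(\theta_0,\dots,\theta_4)
\]
for all scheduling sequences. By homogeneity, $f$ is non-negative on $\R^5_+$. Conversely, for such an $f$, the feedback $u=\theta a_f$ keeps $w=0$, $f_k(0)\geq0$, and $\|f_k\|_1\leq2^{-k}$. The state then stays in $\X$ and lies in $\Xf$ from time $6$ on. The conic hull of the forms $f$ in this section of $\mathcal{C}_N^0(\bT)$ is thus the cone in (b).
\qed
\end{pf}

Part (i) shows that the condition $r\leq1$ in Theorem~\ref{thm:conic} cannot be relaxed to $r\leq2$. Part (ii) shows that, even for one input, no semidefinite program can in general take over the role of the non-conservative scenario tube. The controllers can be left unrestricted, but some restriction of the cross sections remains necessary.


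\section{Example}
\label{sec:ex}

This example compares \eqref{eq:synth} with controllers that are polynomial in the scheduling variable. Let $\Theta=\U=[-1,1]$, $\X=[-1,1]^4$, and
\[
 s_0^+=0,\quad s_1^+=s_0,\quad z_\pm^+=s_1+\theta(u\pm s_1).
\]
The box $\Xf$ given by $|s_0|\leq\frac18$, $|s_1|\leq\frac14$, and $|z_\pm|\leq1$ is $\frac12$-contractive with $u=0$. Consider initial states $(s,0,0,0)$ with $s\geq0$.

Take $N=2$ and a homothetic family $\mathcal{F}_1$ that contains the singleton $\{(0,1,0,0)\}$. Then \eqref{eq:synth} is feasible for $s=1$, with $u_0=0$ and $u_1=-\operatorname{sign}\theta_1$. By Theorem~\ref{thm:conic}, the second-order cone program accepts this state, which lies on the boundary of $\X$.

Now let $u_1=u(\theta_1)$ be any controller with values in $\U$. The state constraint at time $2$ requires $s(1+|\theta|)+\theta u(\theta)\leq1$. Adding these inequalities for $\theta=\pm\tau$ gives
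\[
 s(1+\tau)\leq1+\tfrac{\tau}{2}\,|u(\tau)-u(-\tau)| .
\]
If $u$ is independent of $\theta$, as \cite[Section~5.2]{Hanema2020} requires for this system, then $\tau=1$ gives $s\leq\frac12$. If $u$ is a polynomial of degree $D\geq1$, Bernstein's inequality applied to $\phi\mapsto u(\sin\phi)$ gives $|u(\tau)-u(-\tau)|\leq2D\arcsin\tau\leq\pi D\tau$. The choice $\tau=1/(\pi D)$ yields
\[
 s\leq1-\frac{1}{2(\pi D+1)} .
\]
This bound holds for every horizon $N\geq2$ and all cross sections. Thus no polynomial degree recovers the feasible set of the cone program, however accurately the resulting polynomial inequalities are checked.


\section{Concluding remarks}
\label{sec:concl}

For affine LPV systems with polytopic constraints and scheduling tubes, the worst-case face dimension needed by an exact scenario test was determined for every number of inputs and every preview length. Without preview and with scheduling rank at most one, the result led to an exact conic program for polytopic tubes with unrestricted controllers.

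Some questions remain open. The systems in Theorem~\ref{thm:sharp} have state dimension exponential in $p$, and the best face dimension for a prescribed state dimension is not determined here. Proposition~\ref{prop:limits}.(i) uses many inputs, so it does not decide whether tube synthesis with two inputs is always a semidefinite program. Finally, rate bounds that couple consecutive scheduling values are covered only through the scheduling tubes that enclose them.


\begin{thebibliography}{99}

\bibitem{Scokaert1998}
P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~43, 1998.

\bibitem{Hanema2020}
J.~Hanema, M.~Lazar, and R.~T\'oth, ``Heterogeneously parameterized tube model predictive control for LPV systems,'' \emph{Automatica}, vol.~111, 2020. arXiv:1910.08449.

\bibitem{Blanchini2007}
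F.~Blanchini, S.~Miani, and C.~Savorgnan, ``Stability results for linear parameter varying and switching systems,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{Wang2026}
C.~Wang and D.~Angeli, ``Tube-based robust data-driven predictive control for linear parameter-varying systems with noisy data,'' arXiv:2611.31545, 2026.

\bibitem{Besselmann2012}
T.~Besselmann, J.~L\"ofberg, and M.~Morari, ``Explicit MPC for LPV systems: Stability and optimality,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, 2012.

\bibitem{Sala2007}
A.~Sala and C.~Ari\~no, ``Asymptotically necessary and sufficient conditions for stability and performance in fuzzy control: Applications of Polya's theorem,'' \emph{Fuzzy Sets and Systems}, vol.~158, 2007.

\bibitem{Arino2017}
C.~Ari\~no, A.~Sala, E.~P\'erez, F.~Bedate, and A.~Querol, ``Asymptotically exact stabilisation for constrained discrete Takagi--Sugeno systems via set-invariance,'' \emph{Fuzzy Sets and Systems}, vol.~316, 2017.

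\bibitem{Essick2014}
R.~Essick, J.-W. Lee, and G.~E. Dullerud, ``Control of linear switched systems with receding horizon modal information,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, 2014.

\bibitem{Liu2021}
Z.~Liu and N.~Ozay, ``On the value of preview information for safety control,'' in \emph{Proc. of the American Control Conference}, 2021.

\bibitem{BenTal2004}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski, ``Adjustable robust solutions of uncertain linear programs,'' \emph{Mathematical Programming}, vol.~99, 2004.

\bibitem{Bartlett1988}
A.~C. Bartlett, C.~V. Hollot, and L.~Huang, ``Root locations of an entire polytope of polynomials: It suffices to check the edges,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~1, 1988.

\bibitem{Cobb1989}
J.~D. Cobb and C.~L. DeMarco, ``The minimal dimension of stable faces required to guarantee stability of a matrix polytope,'' \emph{IEEE Transactions on Automatic Control}, vol.~34, 1989.

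\bibitem{Dubins1962}
L.~E. Dubins, ``On extreme points of convex sets,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~5, 1962.

\bibitem{Calafiore2005}
G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Mathematical Programming}, vol.~102, 2005.

\bibitem{Zhen2018}
J.~Zhen, D.~den Hertog, and M.~Sim, ``Adjustable robust optimization via Fourier--Motzkin elimination,'' \emph{Operations Research}, vol.~66, 2018.

\bibitem{Scheiderer2018}
C.~Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM Journal on Applied Algebra and Geometry}, vol.~2, 2018. arXiv:1612.07048.

\bibitem{Bodirsky2022}
M.~Bodirsky, M.~Kummer, and A.~Thom, ``Spectrahedral shadows and completely positive maps on real closed fields,'' \emph{Journal of the European Mathematical Society}. arXiv:2206.06312.

\bibitem{Villanueva2024}
M.~E. Villanueva, M.~A. M\"uller, and B.~Houska, ``Configuration-constrained tube MPC,'' \emph{Automatica}, vol.~163, 2024.

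\bibitem{Powers2000}
V.~Powers and B.~Reznick, ``Polynomials that are positive on an interval,'' \emph{Transactions of the American Mathematical Society}, vol.~352, 2000.

\end{thebibliography}

\end{document}
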